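# Petri Net Invariant Synthesis Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive half space (IHS) of a Petri net is a linear inequality over the markings that every transition preserves. Chini and Furbach gave a semi-decision procedure for the existence of an IHS that disproves reachability or coverability, and asked whether these two problems are decidable. We determine their exact complexity. Both are NEXP-complete, for unary as well as binary input.

The upper bound rests on a doubly exponential bound on the coefficients of a smallest separating IHS. We show that doubly exponential coefficients can be necessary, even if arc weights and token counts per place are bounded by a constant. For each fixed number of places, both problems are in P for unary input and in NP for binary input. In the binary case they are NP-complete from five places on.

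## 1 Introduction

A safety proof is most useful when it comes with a certificate that can be checked locally. Inductive invariants are such certificates. They hold initially, survive every step, and exclude the unsafe states. Verification tools usually fix a shape of invariant and search for its parameters. The cost of this approach depends on how large the parameters can get and how hard they are to find.

We settle both questions for *inductive half spaces* (IHS) of Petri nets [12,14,2]. These are invariants $k\cdot m\ge c$ over the markings $m$. They subsume traps, siphons, and place invariants [14]. The problem LSV(R) asks for an IHS that contains an initial marking $m_0$ and excludes a marking $m_f$. In the variant LSV(C), all markings above $m_f$ must be excluded as well.

Chini and Furbach [2] semi-decide both problems with a refinement loop, and prove that checking a given half space is coNP-complete. They leave decidability of the synthesis problems open. Our contributions are the following.

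- **Exact complexity.** LSV(R) and LSV(C) are NEXP-complete, whether numbers are written in unary or in binary (Theorem 4). As NP ≠ NEXP, neither problem has a polynomial-time translation into satisfiability of quantifier-free linear arithmetic.
- **Size of invariants.** Consider an instance with $n$ places and numbers at most $B$. If it has a separating IHS, it has one with coefficients at most $(2nB)^{6(n+1)^n}$ in absolute value (Theorem 1). Conversely, coefficients $2^{2^{\Omega(n)}}$ can be unavoidable for constant $B$ (Theorem 3).
- **Fixed dimension.** For fixed $n$, both problems are in P for unary input and in NP for binary input. They are NP-complete for binary input and each fixed $n\ge5$ (Theorem 5).

The main difficulty is the lower bound. We have to force doubly exponential ratios between the entries of $k$, although the net can only mention small linear combinations of them. Repeated squaring alone does not help, since it doubles the number of constraints in each round. We show that inductivity can enforce *any number* of inequalities $a<R\,b$ from just *seven* inequalities with the same factor $R$. Alternating this compression with squaring keeps the net small.

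*Related Work.* Sankaranarayanan, Sipma, and Manna [12] generate linear invariants over real-valued markings. Triebel and Sürmeli [14] began the structural study of the discrete case. The closest work is [2]. From it we take the problems, Lemma 1, and the view of inductivity as the absence of an unbounded subset sum in an interval. For programs with linear arithmetic, the existence of polyhedral invariants with arbitrarily many faces is undecidable [10].

Several of our tools have known origins. Replacing a vector by a small one with the same signs on all small linear forms is a standard technique, see [4,13]. Reusing one multiplication gadget to keep repeated squaring succinct goes back to Fischer and Rabin [3]. Lipton [8] obtains doubly exponential values in the *runs* of a net, whereas we need them in its invariants. Points on a parabola also serve to exclude unwanted mixtures in [9,10], and merging equations into one by a large base is classical. Storing an exponentially long witness in a single integer is familiar from Presburger arithmetic [6]. A recent result of similar flavour is the NEXP-completeness of existential Presburger arithmetic with divisibility [1]. Our reduction does not rely on it.

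*Outline.* Section 2 fixes notation. Section 3 bounds the size of separating IHS. Section 4 introduces gap systems, the constraint language of our reductions. Section 5 equips them with doubly exponential coefficients. Section 6 derives the complexity results.

## 2 Linear Safety Verification

*Petri Nets.* A Petri net $N$ has places $p_1,\dots,p_n$ and finitely many transitions. A transition $t$ is given by vectors $t^-,t^+\in\mathbb N^n$, and its effect is $t^\Delta=t^+-t^-$. Markings are vectors in $\mathbb N^n$. For every $x\in\mathbb N^n$, the marking $x+t^-$ enables $t$, and firing $t$ leads to $x+t^+$. We write ${\uparrow}m$ for the set of markings $m'\ge m$. Unit vectors are denoted by $\mathbf e_i$ and the maximum norm by $\|\cdot\|$.

*Inductive Half Spaces.* A pair $(k,c)\in\mathbb Z^n\times\mathbb Z$ defines $\mathrm{Sol}(k,c)=\{m\mid k\cdot m\ge c\}$. It is an IHS if no firing leads from a marking inside this set to one outside. Equivalently, there are no transition $t$ and $x\in\mathbb N^n$ with
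$$c-k\cdot t^-\ \le\ k\cdot x\ <\ c-k\cdot t^+ .\tag{1}$$

*The Problems.* An instance consists of a net $N$ and markings $m_0,m_f$. Throughout, $B\ge1$ is an integer bounding the entries of $m_0$, $m_f$, and all $t^-,t^+$. A half space is *separating* if it contains $m_0$ but not $m_f$.

- **LSV(R):** Is there a separating IHS?
- **LSV(C):** Is there a separating IHS that is disjoint from ${\uparrow}m_f$?

We use two known facts.

**Lemma 1** ([2, Theorems 3 and 4]).

(a) *If $(k,c)$ is an IHS and $k$ has a positive and a negative entry, then $k\cdot t^\Delta\ge0$ for all $t$.*

(b) *If $m_f\notin\mathrm{Sol}(k,c)$, then ${\uparrow}m_f\cap\mathrm{Sol}(k,c)=\emptyset$ if and only if $k\le0$.*

## 3 Bounding Half Spaces

The following theorem limits the search space for both problems. In particular, the loop of [2], which gradually raises a bound on $k$, may stop once this value is exceeded.

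**Theorem 1.** *If an instance has a separating IHS $(k,c)$, it has a separating IHS $(k^*,c^*)$ of norm at most $(2nB)^{6(n+1)^n}$. If $k\le0$, one can choose $k^*\le0$.*

The idea is to show that in a minimal solution, no entry is vastly larger than the next smaller one. Otherwise we could lower the large entries while keeping their residues modulo the smallest entry. Inductivity survives this operation.

We first need a fact about cones. For an integer $Q\ge1$, a *$Q$-test* is an integer vector of norm at most $Q$. Put $\Phi(Q)=(n+1)\big((n+1)Q\big)^{n+1}$.

**Lemma 2.** *Let $z\in\mathbb Z^d\setminus\{0\}$ with $d\le n+1$.*

(a) *There is $z^*\in\mathbb Z^d$ with $\|z^*\|\le\Phi(Q)$ such that $f\cdot z^*$ and $f\cdot z$ have the same sign for each $Q$-test $f$.*

(b) *There are $r\in\mathbb Z^d\setminus\{0\}$ and $\lambda\ge\|z\|/\Phi(Q)$ such that $0\le\lambda\,f\cdot r\le f\cdot z$ for each $Q$-test $f$ with $f\cdot z\ge0$.*

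*Proof.* Consider the cone of all $y\in\mathbb R^d$ that satisfy $f\cdot y\ge0$ for every $Q$-test $f$ with $f\cdot z\ge0$. It contains $z$. It lies in an orthant and is therefore pointed. By Cramer's rule, its extreme rays are spanned by integer vectors of norm at most $(dQ)^d$. Carathéodory's theorem gives $z=\sum_i\lambda_ir_i$ with at most $d$ such vectors $r_i$ and all $\lambda_i>0$. For (a), take $z^*=\sum_i r_i$. For (b), take the summand with the largest $\lambda_i$. ∎

Call $(w,\gamma)\in\mathbb Z^{n+1}$ a *certificate* if all $w_i$ are positive and
$$D(w,\gamma)=\{m\in\mathbb N^n\mid w\cdot m\le\gamma\}$$
is closed under firing, contains $m_0$, and excludes $m_f$. Note that then $\gamma\ge0$. Define $Q_1=1$ and $Q_{j+1}=(nB+1)\,\Phi(nBQ_j)$.

**Lemma 3.** *Let $(w,\gamma)$ be a certificate that minimizes $\gamma+\sum_iw_i$, and number the places so that $w_1\ge\dots\ge w_n$. Then $w_1\le Q_jw_j$ for all $j\le n$.*

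*Proof.* Otherwise there is $j<n$ with $w_1\le Q_jw_j$ and $w_1>Q_{j+1}w_{j+1}$. Call the first $j$ places *heavy* and the others *light*. Put
$$Q=nBQ_j,\qquad u=w_n,\qquad E=nB\,w_{j+1}.$$
For a vector $v$ of norm at most $B$, the light places contribute at most $E$ in absolute value to $w\cdot v$. For every heavy place $i$ we have $\gamma<w\cdot m_f\le nBw_1\le Qw_i$.

Apply Lemma 2(b) to $z=(w_1,\dots,w_j,\gamma)$. It yields $r$ and
$$\lambda\ge w_1/\Phi(Q)>(nB+1)w_{j+1}\ge E+u.$$
Let $z'=z-ur$. Consider a $Q$-test $f$ with $f\cdot z\ge0$. Then $f\cdot r$ is a non-negative integer and $f\cdot z'\ge(\lambda-u)f\cdot r$. Hence
$$f\cdot z'=f\cdot z\qquad\text{or}\qquad E<f\cdot z'<f\cdot z.\tag{2}$$
In particular, $z$ and $z'$ have the same sign on all $Q$-tests.

Let $(w',\gamma')$ consist of $z'$ and the unchanged light weights. By (2), all $w'_i$ are positive, and the sum of the entries has strictly decreased. We show that $(w',\gamma')$ is a certificate, which contradicts minimality. Write $D=D(w,\gamma)$ and $D'=D(w',\gamma')$. For a marking $m$, put $f_m=(-m_1,\dots,-m_j,1)$ and $\ell(m)=\sum_{i>j}w_im_i$. Then $m\in D$ means $f_m\cdot z\ge\ell(m)$, and $m\in D'$ means $f_m\cdot z'\ge\ell(m)$.

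*We have $D'\subseteq D$.* Let $m\in D'$. For heavy $i$, the inequality $Qw_i>\gamma$ carries over to $Qw_i'>\gamma'$. So $m_i<Q$, and $f_m$ is a $Q$-test. From $f_m\cdot z'\ge\ell(m)\ge0$ we get $f_m\cdot z\ge0$. Now (2) gives $f_m\cdot z\ge f_m\cdot z'\ge\ell(m)$.

*The set $D'$ is separating.* It excludes $m_f$ because $D$ does. Moreover, $f_{m_0}\cdot z\ge\ell(m_0)$ and $0\le\ell(m_0)\le E$. Both cases of (2) give $m_0\in D'$.

*The set $D'$ is closed under firing.* Suppose that $m\in D'$ enables $t$ and $m+t^\Delta\notin D'$. By adding tokens to $p_n$, we may assume that $s=\gamma'-w'\cdot m$ lies in $[0,u)$. The number $\gamma-w\cdot m$ is non-negative, since $m\in D$, and it is congruent to $s$ modulo $u$. Adding further tokens to $p_n$ therefore gives $\hat m\ge m$ with $\gamma-w\cdot\hat m=s$. This marking lies in $D$ and enables $t$, so
$$w\cdot t^\Delta\le s<w'\cdot t^\Delta .$$
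Thus the test $f=(t^\Delta_1,\dots,t^\Delta_j,0)$ satisfies $f\cdot z<f\cdot z'$. By (2), this excludes $f\cdot z\ge0$. Applying (2) to $-f$ gives $f\cdot z'<-E$. Then $w'\cdot t^\Delta<0\le s$, a contradiction. ∎

*Proof of Theorem 1.* With $b=2nB$ we have $Q_{j+1}\le b^{2n+4}Q_j^{\,n+1}$. Hence $Q_{n+1}\le b^{6(n+1)^n}$, and it suffices to achieve norm at most $Q_{n+1}$.

Suppose that $k$ has entries of both signs. By Lemma 1(a), $k\cdot t^\Delta\ge0$ for all $t$. These inequalities imply inductivity. Lemma 2(a), applied to $(k,c)$ with $Q=B$, preserves them as well as separation.

If $k\le0$, put $(w,\gamma)=(-k,-c)$. If $k\ge0$, put $(w,\gamma)=(k,c-1)$, reverse all transitions, and swap $m_0$ and $m_f$. In both cases, $D(w,\gamma)$ is closed under firing and separating. Places of weight zero play no role in these conditions. We delete them, and they keep weight zero in the result. As the claimed bound is monotone in $n$, we may assume that $(w,\gamma)$ is a certificate.

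Choose it minimal and put $Q=nBQ_n$. By Lemma 3, $\gamma<nBw_1\le Qw_i$ for all $i$. Lemma 2(a) gives $(w^*,\gamma^*)$ of norm at most $\Phi(Q)<Q_{n+1}$, with $w_i^*>0$ and $\gamma^*<Qw_i^*$ for all $i$. A marking with an entry above $Q$ lies in neither $D(w,\gamma)$ nor $D(w^*,\gamma^*)$. For every other marking, membership is decided by a $Q$-test. So the two sets coincide, and translating back gives $(k^*,c^*)$. ∎

## 4 Gap Systems

We turn to lower bounds. By (1), a transition forbids the values $k\cdot x$ to enter an interval whose ends are linear in $(k,c)$. We isolate this mechanism in a constraint language.

**Definition 1.** A *gap system* has finitely many variables, some of which are marked as *generators*. A *form* is an integer linear combination of the variables, without constant term. The constraints are *inequalities* $\varphi>0$ and *gaps* $\mathrm{gap}[\alpha,\beta]$, where $\varphi,\alpha,\beta$ are forms.

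Given values for the variables, a *sum* is a linear combination of the generators with coefficients in $\mathbb N$. A *solution* is a rational valuation such that all generators are positive, all inequalities hold, and for each gap no sum $s$ satisfies $\alpha\le s\le\beta$.

Solutions can be scaled, so a solvable system has an integer solution. The *length* of a form is the sum of the absolute values of its coefficients.

**Lemma 4.** *From a gap system with $d$ variables and forms of length at most $C$, where $C\ge1$, one can compute in polynomial time an instance with $d+2$ places and $B=O(C)$. It has one transition per constraint and per generator, and satisfies the following.*

(a) *Every separating IHS $(k,c)$ yields an integer solution in which each generator $g$ has the value $-k(p_g)$, where $p_g$ is a place associated with $g$.*

(b) *If the system is solvable, there is a separating IHS with $k\le0$.*

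By Lemma 1(b), solvability is thus equivalent to each of LSV(R) and LSV(C) on this instance. The idea is to represent each non-generator as the difference of two weights that are too large to interfere with any gap.

*Proof.* Take a place $p_v$ for each variable $v$, and two more places $p_*$ and $p_+$. Put $\langle g\rangle=\mathbf e_g$ for generators and $\langle v\rangle=\mathbf e_v-\mathbf e_*$ for the other variables. Extend this map linearly to forms. Let $m_0$ have $C+1$ tokens on each place, and let $m_f=m_0+\mathbf e_+-\mathbf e_*$. Add the inequality $g>0$ for each generator. The transitions are
$$\begin{aligned}
t^-&=m_0+\langle\varphi\rangle, & t^+&=m_f &&\text{for each inequality }\varphi>0,\\
t^-&=m_0-\langle\beta\rangle, & t^+&=m_f-\langle\alpha\rangle &&\text{for each }\mathrm{gap}[\alpha,\beta].
\end{aligned}$$
All these vectors are non-negative.

(a) Put $w=-k$ and $\gamma=-c$, so that $w\cdot m_0\le\gamma<w\cdot m_f$. Give each variable $v$ the value $w\cdot\langle v\rangle$. If an inequality fails, its transition has $w\cdot t^-\le\gamma<w\cdot t^+$, which contradicts inductivity. Every sum equals $w\cdot x$ for some $x\in\mathbb N^{d+2}$. If it lies in a gap $[\alpha,\beta]$, the corresponding transition satisfies
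$$w\cdot(x+t^-)\le w\cdot m_0\le\gamma<w\cdot m_f\le w\cdot(x+t^+).$$
This again contradicts inductivity.

(b) Take an integer solution and a large integer $\Omega$. Let $w$ give weight $g$ to $p_g$ for generators $g$, and weight $\Omega+v$ to $p_v$ for other variables $v$. The places $p_*$ and $p_+$ get the weights $\Omega$ and $\Omega+1$. Choose $\Omega$ so that all places other than generator places have positive weights exceeding the upper end of every gap. Put $\gamma=w\cdot m_0$. Then $w\cdot m_f=\gamma+1$, and $w\cdot\langle\varphi\rangle=\varphi$ for all forms.

The transition of an inequality has $w\cdot t^->\gamma$, so it is not enabled in $D(w,\gamma)$. For the transition of a gap, let $x+t^-\in D(w,\gamma)$. Then $w\cdot x\le\beta$, so $x$ uses only generator places and $w\cdot x$ is a sum. The gap gives $w\cdot x\le\alpha-1$, and hence $w\cdot(x+t^+)\le\gamma$. Thus $(-w,-\gamma)$ is a separating IHS. ∎

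*Example.* Gaps can express approximate divisibility, which we will need in the next section.

**Lemma 5.** *Let $u$ be a generator. Consider a solution that satisfies $\varepsilon>0$ and $\mathrm{gap}[\psi+\varepsilon,\ \psi+u-\varepsilon]$ for both $\psi=\varphi$ and $\psi=-\varphi$. Then $\varphi$ has distance less than $\varepsilon$ from $u\mathbb Z$.*

*Proof.* Let $q\ge1$ be least with $qu\ge|\varphi|+\varepsilon$. Since $qu$ is a sum, we get $qu>|\varphi|+u-\varepsilon$. So $|\varphi|-\varepsilon<(q-1)u<|\varphi|+\varepsilon$. ∎

## 5 Generating Large Coefficients

Let $R_j=2^{2^j}$, so that $R_0=2$ and $R_{j+1}=R_j^2$. An *extended* gap system has a distinguished generator $u$ and may contain inequalities
$$\varphi+\sum_{j=0}^{J}R_j\,\varphi_j>0$$
with forms $\varphi,\varphi_j$. Its size counts $J$ and the coefficients of all forms in unary. The constants $R_j$ are only named. We show that these constants can be eliminated at polynomial cost.

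### 5.1 Formal Solutions

The elimination preserves solutions whose values lie arbitrarily close to multiples of $u$. We describe them with a positive infinitesimal $\tau$. A *formal value* is an expression $v=\bar v+\tilde v\tau$ with *integer part* $\bar v\in\mathbb Z$ and *residue* $\tilde v\in\mathbb Q$. Formal values are added componentwise and ordered lexicographically.

**Definition 2.** A *formal solution* assigns formal values to the variables such that $u=1$, every generator has integer part at least $1$, and all constraints hold in the lexicographic order.

Multiplying all residues by the same positive rational preserves formal solutions. We refer to this as *rescaling*.

**Lemma 6.** *A system with a formal solution has a solution.*

*Proof.* Substitute a small positive rational for $\tau$. The inequalities are strict and remain true. For small $\tau$, all generators are at least $1/2$, and the upper end $\beta$ of a gap is at most $\bar\beta+1$. So only a fixed finite set of coefficient vectors can produce a sum in that gap. Each of these sums is formally strictly below $\alpha$ or strictly above $\beta$, and it remains so for small $\tau$. ∎

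We say that $\Sigma'$ *simulates* $\Sigma$ if it contains the variables of $\Sigma$ and two conditions hold.

- *Soundness:* every solution of $\Sigma'$ restricts to a solution of $\Sigma$.
- *Completeness:* if $\Sigma$ has a formal solution, so has $\Sigma'$.

This relation is transitive.

**Theorem 2.** *From an extended gap system one can compute in polynomial time an ordinary gap system, with coefficients in unary, that simulates it.*

### 5.2 Sharing a Multiplication

An *atom of level $j$* is an inequality $a<R_j\,b$ with forms $a,b$. This includes $R_jb<a$, which reads $-a<R_j(-b)$. The key to Theorem 2 is that seven atoms can do the work of arbitrarily many.

**Lemma 7.** *Let $\Sigma$ be an extended system containing atoms $a_i<R\,b_i$ for $1\le i\le\mu$, where $R=R_j$. These atoms can be replaced, in polynomial time, by $O(\mu)$ ordinary constraints and seven atoms of level $j$ so that the resulting system simulates $\Sigma$. The replacement adds $\mu+8$ variables, and the seven atoms have forms of length at most two.*

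We first explain the idea. For atom $i$ we add a generator $g_i$, which is about $b_i$ plus an offset. We compare the sum $Rg_i$ with a threshold $h_i$, which is about $a_i$ plus $R$ times that offset. Two gaps force $Rg_i$ above $h_i$. All offsets are combinations of only three variables, so only these three and one error bound have to be multiplied by $R$. The coefficients $(i^2,1,i)$ of the offsets lie on a parabola. This keeps mixtures of different generators out of the gaps.

*Proof.* Add generators $g_1,\dots,g_\mu$ and non-generators $y_0,y_1,y_2,z_0,z_1,z_2,\delta,\varepsilon$. Put $K=\mu^2+\mu+3$ and define the forms
$$Y_i=i^2y_0+y_1+iy_2,\qquad Z_i=i^2z_0+z_1+iz_2,\qquad f_i=g_i-Y_i,\qquad h_i=Z_i+a_i .$$
Replace the $\mu$ atoms by the following constraints, where $r\in\{0,1,2\}$ and $1\le i\le\mu$.

- **(G1)** $Ry_r<z_r$, $\ z_r-\delta<Ry_r$, and $R\varepsilon<\delta$. These are the seven atoms.
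- **(G2)** $\varepsilon>0$, $\ K\delta<u$, and $f_i<b_i$.
- **(G3)** $\mathrm{gap}[\psi+\varepsilon,\ \psi+u-\varepsilon]$ for each $\psi\in\{a_i,-a_i,f_i,-f_i\}$.
- **(G4)** $\mathrm{gap}[h_i-K\delta,\ h_i]$ and $\mathrm{gap}[h_i-u-K\delta,\ h_i-u+K\delta]$.

*Soundness.* Take a solution of the new system. Every sum of old generators is still a sum, so the gaps of $\Sigma$ hold. It remains to prove $a_i<Rb_i$.

By (G1), we have $0<Z_i-RY_i<(\mu^2+\mu+1)\delta$. By (G3) and Lemma 5, the distance of $a_i-Rf_i$ from $u\mathbb Z$ is less than $(R+1)\varepsilon<2\delta$. Hence
$$h_i-Rg_i=(Z_i-RY_i)+(a_i-Rf_i)=qu+\xi\qquad\text{with }q\in\mathbb Z,\ |\xi|<K\delta .$$
Assume that $h_i\ge Rg_i$. Since $K\delta<u$, we get $q\ge0$. If $q=0$, the sum $Rg_i$ lies in the first gap of (G4). If $q\ge1$, the sum $Rg_i+(q-1)u=h_i-u-\xi$ lies in the second. Both are impossible, so $h_i<Rg_i$. As $Z_i-RY_i>0$, we conclude that $a_i<Rf_i<Rb_i$.

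*Completeness.* Take a formal solution of $\Sigma$. Let $M\ge1$ be an integer bounding all $|\bar a_i|$, all $|\bar b_i|$, and the integer parts of the upper ends of the gaps of $\Sigma$. Put
$$W=(R+1)M+1,\qquad H=(R\mu^2+1)W,\qquad\Lambda=2RK+1,\qquad\theta=\frac1{2H+K+1}.$$
Rescale so that the residues of all old generators and of all $a_i,b_i$ are at most $\theta$ in absolute value. This does not change integer parts. Since $Rb_i-a_i>0$, we can then choose a rational $\sigma$ with $0<\sigma\le\theta$ and
$$(R+K)\sigma\tau<Rb_i-a_i\qquad\text{for all } i.\tag{3}$$
Set
$$\begin{gathered}
y_0=W,\qquad y_1=\Lambda(\mu H+1)\tau,\qquad y_2=\Lambda\tau,\qquad z_r=Ry_r+\sigma\tau,\\
\varepsilon=\tau,\qquad\delta=2R\tau,\qquad g_i=Y_i+b_i-\sigma\tau .
\end{gathered}$$
Then $f_i=b_i-\sigma\tau$. The constraints (G1), (G2), and all old inequalities hold. The new generators satisfy $\bar g_i\ge W-M>M+1$. A sum that uses one of them therefore lies above all old gaps and all gaps in (G3). In particular, the old gaps still hold.

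For (G3), let $s$ be a sum with $\bar s\le M+1$. It has at most $H$ summands, all of them old. The residue of $s-\psi$ is thus at most $(H+2)\theta<1$ in absolute value. So $s-\psi$ does not lie in $[\tau,1-\tau]$, as required.

For (G4), assume that a sum $s$ lies in one of the two gaps for index $i$. Write $s=s_0+\sum_l x_lg_l$, where $s_0$ is a sum of old generators. Then
$$s\le h_i,\qquad \bar s\le\bar h_i\le Ri^2W+M\le H,\qquad|\tilde s-\tilde h_i|\le2RK .$$
In particular, $s$ has at most $H$ summands. We show that $x=R\,\mathbf e_i$.

First compare residues. The value $\tilde s$ is within $2H\theta$ of $\Lambda\sum_lx_l(\mu H+1+l)$. The value $\tilde h_i$ is within $K\theta$ of $\Lambda R(\mu H+1+i)$. These two multiples of $\Lambda$ differ by less than $2RK+1=\Lambda$, so they are equal. This means
$$(\mu H+1)\Big(\sum_lx_l-R\Big)=Ri-\sum_l l\,x_l .$$
Both $Ri$ and $\sum_l l\,x_l$ lie in $[0,\mu H]$. It follows that
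$$\sum_lx_l=R,\qquad\sum_l l\,x_l=Ri.\tag{4}$$

Next compare integer parts. By (4),
$$W\sum_ll^2x_l-RM\ \le\ \bar s\ \le\ Ri^2W+M.$$
Since $W>(R+1)M$, we obtain $\sum_ll^2x_l\le Ri^2$. Together with (4), this gives $\sum_l(l-i)^2x_l\le0$. So $x=R\,\mathbf e_i$ and $s\ge Rg_i$. But by (3),
$$Rg_i-h_i=Rb_i-a_i-(R+i^2+i+1)\sigma\tau>0 .$$
This contradicts $s\le h_i$, so (G4) holds. ∎

### 5.3 Repeated Squaring

*Proof of Theorem 2.* We first make sure that the constants $R_j$ occur only in atoms. In every other inequality, replace each non-zero term $R_j\varphi_j$ by a fresh non-generator $y$, and add the atom $y<R_j\varphi_j$. This step is sound. It is complete, since we can take $y=R_j\varphi_j-\sigma\tau$ for a small $\sigma>0$.

An atom $a<R_jb$ with $j\ge1$ can be *split* into
$$a<R_{j-1}\,y\qquad\text{and}\qquad y<R_{j-1}\,b$$
with a fresh non-generator $y$. Soundness follows from $R_j=R_{j-1}^2$. For completeness, take $y=R_{j-1}b-\sigma\tau$ with a small $\sigma>0$.

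Now proceed for $j=J,\dots,1$. If there are atoms of level $j$, apply Lemma 7 to all of them at once, and split the resulting seven atoms. Each round passes at most fourteen atoms, with forms of length at most two, to the next level. So each round adds polynomially many constraints of polynomial size, measured in the original input. The remaining atoms have level $0$ and are ordinary inequalities $a<2b$. ∎

As a first consequence, the doubly exponential growth in Theorem 1 cannot be avoided.

**Theorem 3.** *For every $J\ge1$ there is a yes-instance of LSV(C), and hence of LSV(R), with $O(J)$ places and transitions and $B=O(1)$, in which every separating IHS $(k,c)$ satisfies $\|k\|>2^{2^J}$.*

*Proof.* Take generators $u,v$ and the single atom $R_Ju<v$. A formal solution is $u=1$, $v=R_J+1$. In the proof of Theorem 2, each round has $\mu\le14$. We obtain $O(J)$ variables and constraints, with forms of bounded length. By Lemma 6 the system is solvable, so Lemma 4 produces a yes-instance. By Lemma 4(a) and soundness, every separating IHS has $-k(p_u)\ge1$ and $-k(p_v)>R_J\cdot(-k(p_u))$. ∎

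## 6 Complexity

### 6.1 The General Case

**Theorem 4.** *LSV(R) and LSV(C) are NEXP-complete under polynomial-time many-one reductions, both for unary and for binary input.*

*Proof of membership.* Guess $(k,c)$ within the bound of Theorem 1, with $k\le0$ in the case of LSV(C). This takes $(n+1)^{O(n)}\log(2B)$ bits. Check separation, and check for each transition that (1) has no solution. The latter is an integer program in $n$ variables. Kannan's algorithm [7] decides such a program in time $(n+1)^{O(n)}$ times a polynomial in its bit length. The total nondeterministic time is
$$(n+1)^{O(n)}\cdot\mathrm{poly}(\text{input size}).\tag{5}$$
∎

For hardness we reduce from *Succinct 3SAT*, which is NEXP-complete [11, Chapter 20]. An instance is a Boolean circuit with $J$ inputs. It describes a formula with $2^J$ clauses over variables numbered $0,\dots,2^J-1$. Given the number of a clause, the circuit outputs for each of its three literals a $J$-bit variable number and a sign bit, which is $1$ for a negated literal. The question is whether the formula is satisfiable. We may assume that all gates are NAND gates.

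We identify an assignment with the integer $a\in[0,R_J)$ whose $i$-th bit is the value of variable $i$. The first step is to express that $a$ violates some clause.

**Lemma 8.** *In polynomial time one can construct a system $Ax=b+a\,\mathbf e_1$ in unknowns $x\in\mathbb N^\nu$, with parameter $a$, that has the following properties. The entries of $A$ and $b$ are integer combinations of $1,R_0,\dots,R_J$ with bounded coefficients. For every integer $a\in[0,R_J)$, the system is solvable if and only if $a$ violates a clause, and every solution satisfies $\sum_lx_l\le L$, where $L=2\nu R_J$.*

*Proof.* The first row is $x_1=a$. For each input and each gate of the circuit, take an unknown bounded by $1$. A NAND gate $\zeta$ with inputs $\zeta_1,\zeta_2$ is described by $2\le\zeta_1+\zeta_2+2\zeta\le3$. These constraints choose a clause and compute its literals.

Consider one of the three literals, with variable number $\sum_{j<J}\beta_j2^j$. We extract this bit of $a$ by repeated halving. Take fresh unknowns $q_j$, $\mathit{hi}_j$, $\mathit{lo}_j$. Require $q_J=x_1$ and, for $0\le j<J$,
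$$\begin{gathered}
q_{j+1}=R_j\,\mathit{hi}_j+\mathit{lo}_j,\qquad \mathit{lo}_j\le R_j-1,\\
|q_j-\mathit{hi}_j|\le R_J(1-\beta_j),\qquad|q_j-\mathit{lo}_j|\le R_J\beta_j .
\end{gathered}$$
Inductively, $q_{j+1}<R_j^2$. So $\mathit{hi}_j$ and $\mathit{lo}_j$ are the upper and lower halves of its $2^{j+1}$ bits. The second line holds exactly if $q_j$ is the half selected by $\beta_j$. Thus $q_0$ is the desired bit. We require that it equals the sign bit, which says that the literal is false.

Finally, turn all inequalities into equations by slack variables. Every unknown is then at most $2R_J$ in every solution. ∎

The second step is a single gap which says that this system has no solution.

*Proof of hardness.* Let $A$ have $\rho$ rows. We build an extended gap system $\Sigma$ with generators $u,g_1,\dots,g_\nu$ and non-generators $\eta_1,\dots,\eta_\rho,v,h,\varepsilon$. The generator $g_l$ stands for column $l$, the value $3\eta_r$ is the unit of row $r$, and $v$ encodes the assignment. The constraints are
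$$\begin{gathered}
\Big|g_l-u-3\sum_rA_{rl}\,\eta_r\Big|<\varepsilon\quad(1\le l\le\nu),\qquad
\Big|h-Lu-3\sum_rb_r\eta_r-v\Big|<\varepsilon,\\
2(L+1)\varepsilon<\eta_1,\qquad-\eta_1<v<(3R_J-2)\eta_1,\qquad\mathrm{gap}[h-2\eta_1,\ h+2\eta_1].
\end{gathered}$$
Each bound on an absolute value abbreviates two inequalities. The system has polynomial size.

*If $\Sigma$ has a solution, the formula is satisfiable.* The constraints imply $\varepsilon>0$ and $\eta_1>0$. Choose an integer $a$ with $|v-3a\eta_1|\le\frac32\eta_1$. The bounds on $v$ give $0\le a<R_J$. Assume that $a$ violates a clause, and take a solution $x$ from Lemma 8. Then
$$s=\sum_lx_lg_l+\Big(L-\sum_lx_l\Big)u$$
is a sum. It lies within $L\varepsilon$ of $Lu+3\sum_rb_r\eta_r+3a\eta_1$. Hence $|s-h|\le(L+1)\varepsilon+\frac32\eta_1<2\eta_1$, which contradicts the gap. So $a$ satisfies the formula.

*If the formula is satisfiable, $\Sigma$ has a formal solution.* Let $a$ be a satisfying assignment. Choose an integer $U$ larger than $\|Ax-b-a\,\mathbf e_1\|$ for all $x\in\mathbb N^\nu$ with $\sum_lx_l\le L$. Set
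$$u=1,\qquad\eta_r=U^{r-1}\tau,\qquad v=3a\tau,\qquad\varepsilon=\frac{\tau}{2L+3}.$$
Choose $g_l$ and $h$ so that the absolute values vanish. Then $\bar g_l=1$, and all inequalities hold. Assume that a sum $x_0u+\sum_lx_lg_l$ lies in the gap. Its integer part is $L$, so $\sum_{l\ge1}x_l\le L$. With $d=Ax-b-a\,\mathbf e_1$, comparing residues gives $|3\sum_rd_rU^{r-1}|\le2$. Thus $\sum_rd_rU^{r-1}=0$. As $|d_r|<U$ for all $r$, we get $d=0$. By Lemma 8, $a$ violates a clause, a contradiction.

Let $\Sigma'$ be the ordinary system that Theorem 2 produces from $\Sigma$. If $\Sigma'$ is solvable, so is $\Sigma$, and the formula is satisfiable. If the formula is satisfiable, $\Sigma'$ has a formal solution and is solvable by Lemma 6. Lemma 4 turns $\Sigma'$ into an equivalent instance of both LSV(R) and LSV(C). Its size is polynomial even in unary. ∎

### 6.2 A Fixed Number of Places

The above reduction needs new places for every round of squaring. With a fixed number of places, the complexity drops.

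**Theorem 5.** *Fix the number $n$ of places. Then LSV(R) and LSV(C) are in P for unary input and in NP for binary input. For binary input and $n\ge5$, they are NP-complete.*

*Proof.* Membership in NP follows from (5). For unary input, Theorem 1 leaves polynomially many candidates $(k,c)$, each of which can be checked in polynomial time.

For hardness we use the NP-complete problem *Simultaneous Incongruences* [5, AN2]. Given integers $1\le a_i\le b_i$, it asks for an integer $x$ with $x\not\equiv a_i\pmod{b_i}$ for all $i$. Let $\Pi=\prod_ib_i$ and $\pi_i=\Pi/b_i$. By periodicity, we may require $\Pi\le x\le2\Pi$. Take a generator $u$, non-generators $v,\varepsilon$, and the constraints
$$\begin{gathered}
4\,|u-3\Pi\varepsilon|<\varepsilon,\qquad(3\Pi-1)\varepsilon<v<(6\Pi+1)\varepsilon,\\
\mathrm{gap}\big[\pi_i(v-3a_i\varepsilon-2\varepsilon),\ \pi_i(v-3a_i\varepsilon+2\varepsilon)\big]\quad\text{for each }i .
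\end{gathered}$$

Given a suitable $x$, put $\varepsilon=1$, $u=3\Pi$, and $v=3x$. A sum $qu$ in the $i$-th gap would satisfy $|3(qb_i-x+a_i)|\le2$, and thus $x=a_i+qb_i$. So we have a solution.

Conversely, take a solution and an integer $x$ with $|v-3x\varepsilon|\le\frac32\varepsilon$. Then $\Pi\le x\le2\Pi$. Assume that $x=a_i+qb_i$ for an integer $q$, so that $0\le q\le2\pi_i$. The sum $qu$ is within $\frac12\pi_i\varepsilon$ of $3q\Pi\varepsilon=3\pi_i(x-a_i)\varepsilon$. The latter is within $\frac32\pi_i\varepsilon$ of the centre of the $i$-th gap. Hence $qu$ lies in this gap, a contradiction.

The system has three variables, so Lemma 4 yields five places. Unused variables give any larger number. ∎

## 7 Conclusion and Outlook

Checking an inductive half space is coNP-complete, while deciding whether a separating one exists is NEXP-complete. The difference comes from the size of the coefficients. Small nets can force them to be doubly exponential, and doubly exponential coefficients always suffice.

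Two quantitative questions remain. For a sufficiently large constant $B$, the worst-case bit length of a smallest separating IHS lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, and we do not know the exact exponent. For binary input, we also leave open whether NP-hardness holds with fewer than five places.

## References

1. I. Barros, M. Cadilhac, and G. A. Pérez. NEXP-completeness of existential Presburger arithmetic with divisibility. arXiv:2606.14167, 2026.
2. P. Chini and F. Furbach. Petri net invariant synthesis. arXiv:2105.03096, 2021.
3. M. J. Fischer and M. O. Rabin. Super-exponential complexity of Presburger arithmetic. In *SIAM-AMS Proceedings*, volume 7, pages 27–41, 1974.
4. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.
5. M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
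6. C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. In *CSL-LICS*. ACM, 2014.
7. R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 12(3):415–440, 1987.
8. R. J. Lipton. The reachability problem requires exponential space. Research report, Yale University, 1976.
9. D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica*, 56(4):385–389, 2019.
10. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
11. C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
12. S. Sankaranarayanan, H. Sipma, and Z. Manna. Petri net analysis using invariant generation. In *Verification: Theory and Practice*, pages 682–701. Springer, 2003.
13. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
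14. M. Triebel and J. Sürmeli. Characterizing stable inequalities of Petri nets. In *PETRI NETS*, volume 9115 of *LNCS*, pages 266–286. Springer, 2015.
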